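# The Number of Simultaneous Projections for Transshipment Problems with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's relaxation method with simultaneous projection solves a feasible transshipment problem with unrestricted flows in at most $m$ iterations, where $m$ is the number of nodes. We ask how many iterations it typically needs. Take any connected graph with $m$ nodes and $n$ edges, and let the net supplies be independent standard normal variables, conditioned on feasibility. We show that the method, started from the zero flow, terminates in $O(\sqrt m\,\log^6(m+n))$ iterations with high probability. A path requires order $\sqrt m$ iterations, so the exponent is best possible. If instead feasible supplies are fixed and the starting flow is spherically normal with sufficiently large variance, then $O(\log^6(m+n))$ iterations suffice with high probability. This last bound extends to all systems with linearly independent, pairwise obtuse normals, with a condition number in place of the size of the graph.

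## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [11] solves linear inequalities by projecting onto one violated constraint at a time. It may converge without ever terminating. Todd [15] observed that constraints with pairwise obtuse normals can be treated simultaneously. His main application was to find unrestricted flows in a graph that meet given demands from given supplies. There one may project onto all the constraints violated so far, and the method stops after at most $m$ iterations, where $m$ is the number of nodes.

Every connected graph has supplies for which $m-1$ iterations are needed. However, these supplies are adjusted with great precision. It is natural to ask what happens for typical data, and whether some graphs are slow even then.

Written in terms of multipliers, the method is Chandrasekaran's algorithm [6] for a linear complementarity problem. It is also a form of policy iteration for an obstacle problem, for which the bound in [4] is again linear in $m$. The closest result we know is that of Cui, Wei and Yang [7]. They show that a variant of the iteration approximates a PageRank vector with teleportation parameter $\alpha$ in about $\alpha^{-1/2}$ steps. For a path the corresponding parameter has order $m^{-2}$, so a bound of this kind does not improve on $m$ for all graphs. Probabilistic analyses of pivoting methods, such as [14, 16], give polynomial bounds, whereas we seek a sublinear one. The final multipliers for random supplies have been studied in the theory of divisible sandpiles [5, 9], but that work does not concern the number of projections.

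We show that for independent standard normal supplies, conditioned on feasibility, the number of iterations from the zero flow is with high probability at most $\sqrt m$ times a power of the logarithm of the size of the graph. This holds for every connected graph, and it is a bound for exact termination. For fixed feasible supplies and a spherically normal starting point of large variance, the power of the logarithm alone suffices.

Section 2 describes the method and its monotonicity properties. Section 3 gives a deterministic bound on the number of iterations, in terms of the number of distinct slack constraints met by a random walk. Section 4 estimates this number for normal data, and Section 5 derives the main results. Section 6 shows that a path needs order $\sqrt m$ iterations for random supplies, and at least order $\log m$ on average for zero supplies and a random start.

We have not tried to minimize the power of the logarithm. Our arguments do not cover discrete distributions of the supplies or bounds on the flows.

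## 2. Simultaneous Projection

Let $S=\{x\in R^n \mid Ax\le b\}$, where distinct rows of the $m\times n$ matrix $A$ have nonpositive inner products. The method of [15, Section 5] is as follows.

> Choose $z^1\in R^n$ and put $I(0)=\emptyset$.
>
> Given $z^k$, let $s^k=Az^k-b$ and stop if $s^k\le0$. Otherwise put $I=I(k)=I(k-1)\cup\{i\mid s_i^k>0\}$ and
> $$z^{k+1}=z^k-A_I^T(A_IA_I^T)^{-1}s^k_I .$$

We denote by $K$ the number of projections performed, in exact arithmetic. It is unchanged if an inequality is multiplied by a positive number.

By an *incidence matrix* we mean the node-edge incidence matrix of a directed graph with $m\ge2$ nodes and no loops that is connected when directions are ignored. In this case $b_i$ is the net supply at node $i$, and $S$ is nonempty exactly when $\sum_i b_i\ge0$.

**Theorem 1** (Todd [15, Theorem 6]). If $A$ is an incidence matrix and $S$ is nonempty, then the method is well defined and $K\le m$.

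Put $L=AA^T$, $s=s^1$ and $s(y)=s-Ly$. Then $z^k=z^1-A^Ty^k$ and $s^k=s(y^k)$, where $y^k$ is the vector supported on $I(k-1)$ for which $s(y^k)$ vanishes on $I(k-1)$.

**Example 1.** Number the nodes of any connected graph so that each set $\{1,\dots,k\}$ induces a connected subgraph. Define $s$ recursively, with $y^k$ supported on $\{1,\dots,k-1\}$ and $s(y^k)$ zero there. Take $s_1=1$ and $s_{k+1}=(Ly^k)_{k+1}$ for $1\le k\le m-2$, and choose $s_m$ so that $\sum_i s_i=0$. By connectedness and induction, $y^{k+1}-y^k$ is positive on $\{1,\dots,k\}$. Hence each constraint $k<m$ is first violated at $y^k$. With $z^1=0$ and $b=-s$ we obtain $K=m-1$.

From here to the end of Section 4 we make the following assumption, where $N\ge\max\{m,2\}$.

> (1) $L$ is symmetric and positive definite, with nonpositive off-diagonal entries and nonnegative row sums. All diagonal entries of $L$ and of $L^{-1}$ are at most $N$.

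Section 5 reduces our problems to this case. Let $V=\{1,\dots,m\}$. For $X\subseteq V$ the matrix $G^X=(L_{XX})^{-1}$ is nonnegative; see [15, Theorem 4]. This gives the maximum principle: if $Lu\ge0$ on $X$ and $u\ge0$ off $X$, then $u\ge0$.

Call $y$ a *lower vector* if $y\ge0$ and $s_i(y)\ge0$ whenever $y_i>0$. Given a lower vector $y$ and a set $X$, let $I=\{i\in X\mid s_i(y)\ge0\}$, and obtain $T_Xy$ from $y$ by adding $G^Is_I(y)$ to the components in $I$. Thus $T_X$ is a projection step that ignores the constraints outside $X$. The next lemma collects the standard monotonicity properties of such steps.

**Lemma 1.** Let $y$ be a lower vector.

(a) $T_Xy$ is a lower vector and $T_Xy\ge y$. Also $s(T_Xy)$ vanishes on $I$ and is at least $s(y)$ off $I$.

(b) If $y'\ge y$ is a lower vector, then $s_i(y)\ge0$ implies $s_i(y')\ge0$. Moreover $T_{X'}y'\ge T_Xy$ for all $X'\supseteq X$.

(c) If $y'\ge0$, $s(y')\le0$ on $X$, and $y'\ge y$ off $X$, then $y'\ge y$.

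**Proof:** Part (a) follows from $G^I\ge0$ and the signs of $L$.

In (b), if $y_i'>0$ then $s_i(y')\ge0$ by definition. If $y'_i=0$, then $y_i=0$ and $s_i(y')\ge s_i(y)$. This proves the first assertion. Consequently $u=T_{X'}y'-T_Xy$ has $Lu=0$ on $I$. Since $u\ge0$ off $I$, we have $u\ge0$.

For (c), apply the maximum principle to $y'-y$ on $\{i\in X\mid y_i>0\}$. ∎

Along a sequence $y^k=T_X^ky^0$, with $y^0$ a lower vector, write
$$I_k=\{i\in X\mid s_i(y^k)\ge0\},\qquad J_k=\{i\in X\mid s_i(y^k)>0\}.$$
By (a), if $i\in I_k$ then $s_i(y^l)=0$ for all $l>k$. Hence the sets $I_k$ increase and the sets $J_k$ are pairwise disjoint. In particular, the sequence is eventually constant.

Let $y(X)$ be its final value when $y^0=0$. By (c), $y(X)$ is the unique lower vector supported in $X$ with $s(y)\le0$ on $X$. It dominates every lower vector supported in $X$, and so it increases with $X$. We call
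$$U(X)=\{i\in X\mid s_i(y(X))<0\}$$
the set of *slack nodes* of $X$.

Suppose $s$ has a density. Then almost surely $s_i\ne L_{iI}G^Is_I$ for all $I$ and all $i\notin I$. The method therefore generates the multipliers $T_V^k0$, and $K$ is the least $k$ with $T_V^k0=y(V)$.

## 3. A Bound in Terms of a Random Walk

Let $W_0,W_1,\dots$ be the random walk that moves from $i$ to $j\ne i$ with probability $-L_{ij}/L_{ii}$ and dies with the remaining probability. Since $L$ is nonsingular, it dies almost surely. Death counts as leaving every set, and all vectors are given the value zero at the dead state. We use three familiar facts; see [10, Chapter 2].

(i) If $(Lu)_i\le0$, then $u_i\le E_i\,u(W_1)$.

(ii) For $i,j\in X$, the walk from $i$ visits $j$ before leaving $X$ with probability $G^X_{ij}/G^X_{jj}$.

(iii) The walk from $j$ makes on average $L_{jj}G^X_{jj}$ visits to $j$ before leaving $X$.

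By (iii) and (1), we have $1/N\le G^X_{jj}\le N$, and the walk from $j$ has probability at least $N^{-2}$ of never returning. Define
$$\rho(X)=\max_{i\in X}\sum_{j\in U(X)}G^X_{ij}/G^X_{jj},\qquad \rho(\emptyset)=0 .$$
This is the largest expected number of *distinct* slack nodes visited before the walk leaves $X$. Our first lemma shows that, after order $\rho(X)$ iterations, the error inside $X$ is mostly due to the error outside it.

**Lemma 2.** Let $X\subseteq X'$, let $y^0\ge y(X)$ be a lower vector, and put $y^k=T_{X'}^ky^0$. Let $q$ and $r\ge2\rho(X)$ be positive integers, and suppose $h\ge1$ and $h+qr\le k\le l$. If $i\in H\subseteq X$ and $\tau$ is the time at which the walk leaves $H$, then
$$(y^l-y^k)_i\le E_i\,(y^l-y^h)(W_\tau)+2^{-q}\|y^l-y^h\|_\infty .$$

**Proof:** For $j\le l$ put $u^j=y^l-y^j$. These vectors are nonnegative and decrease with $j$. We claim that
$$Lu^j\le0\quad\text{off } J_j. \tag{2}$$
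At a node $v$ with $u_v^j=0$ this follows from the signs of $L$. If $u^j_v>0$, then $v\in I_{l-1}$, so $s_v(y^l)=0$ and $(Lu^j)_v=s_v(y^j)$. This is nonpositive unless $v\in J_j$.

Run the walk from $i$ with a counter $j$, initially $k$. Before each move, if the walk stands in $J_j$, lower the counter by one, or abandon the walk if the counter already equals $h$. The sets $J_j$ are disjoint, so every move is made from a node outside the current $J_j$. By (2) and (i), $u^j(W_t)$ is a bounded submartingale. Stopping at $\tau$ or on abandonment gives
$$u^k_i\le E_i\,u^h(W_\tau)+\|u^h\|_\infty\,P_i(\text{the walk is abandoned before }\tau).$$

By Lemma 1(b), $X\setminus U(X)\subseteq I_0$, so $J_j\cap X\subseteq U(X)$ for $j\ge1$. An abandoned walk has visited each of $J_k,\dots,J_h$. It has therefore visited at least $qr$ distinct slack nodes without leaving $X$. From any starting node, the probability of visiting $r$ distinct slack nodes before leaving $X$ is at most $\rho(X)/r\le1/2$. Restarting the walk one step after every $r$th new slack node shows that abandonment has probability at most $2^{-q}$. ∎

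Next we add a single node to $X$. The walk may return to this node very often, so Lemma 2 alone is not enough. We combine it with an argument modelled on Radzik's analysis of Newton's method [12].

**Lemma 3.** In the setting of Lemma 2, let $X'=X\cup\{w\}$ with $w\notin X$. Let $\hat y$ be the final value of $y^k$, and let $Y=\|\hat y-y^0\|_\infty$. Then $\hat y_w-y^p_w\le Y/8$ for some $p=O(r\log^2N)$ depending only on $r$ and $N$.

**Proof:** For $k\ge1$ let $H_k=I_{k-1}\setminus\{w\}$. Start the walk at $w$, let $\tau_k$ be the first time $t\ge1$ with $W_t\notin H_k$, and put $\alpha_k=P_w(W_{\tau_k}\ne w)$. The numbers $\alpha_k$ are nonincreasing and lie in $[N^{-2},1]$.

Let $q$ be the least integer with $3N^64^{-q}\le1/8$. Suppose $h\ge1$, $h+2qr\le k\le l$ and $w\notin J_k$, and define $u^j$ as before. Since $J_k$ misses $H_k\cup\{w\}$, (2) gives $u_w^k\le E_w\,u^k(W_{\tau_k})$.

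With probability $1-\alpha_k$ the walk is at $w$ at time $\tau_k$. Otherwise we continue it to time $\tau_l$, applying Lemma 2 with $H=H_l$ if it is still in $H_l$. The probability that it is continued and ends at $w$ is $\alpha_k-\alpha_l$. Both $u^k$ and $u^h$ vanish outside $H_l\cup\{w\}$. Hence
$$u^k_w\le(1-\alpha_k)u^k_w+(\alpha_k-\alpha_l)u^h_w+4^{-q}Y .$$
Substituting $u^h_w=u^k_w+(y^k_w-y^h_w)$, we find
$$y^l_w-y^k_w\le(\alpha_k/\alpha_l-1)(y^k_w-y^h_w)+N^24^{-q}Y. \tag{3}$$

The node $w$ lies in at most one set $J_k$. We can therefore choose $1\le k_0<\dots<k_q=O(rq^2)$, with successive differences at least $2qr$, such that $w$ lies in no $J_{k_j}$. Choose $k_{q+1}\ge k_q$ with $y^{k_{q+1}}=\hat y$. Put
$$d_j=y_w^{k_j}-y_w^{k_{j-1}},\qquad x_j=\alpha_{k_j}/\alpha_{k_{j+1}}.$$
Since $x-1\le x^2/4$, (3) yields
$$d_{j+1}\le\tfrac14x_j^2d_j+N^24^{-q}Y,\qquad 1\le j\le q.$$
Every product of consecutive $x_j$'s is at most $N^2$, and $d_1\le Y$. Thus
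$$\hat y_w-y_w^{k_q}=d_{q+1}\le N^44^{-q}Y+\tfrac43N^64^{-q}Y\le Y/8 .$$
As $q=O(\log N)$ and $y^k$ increases with $k$, the lemma follows. ∎

Many nodes can be added at once if they interact weakly. The following random selection is taken from the sparsified Cholesky method of Kyng, Lee, Peng, Sachdeva and Spielman [8].

**Lemma 4.** There are sets $\emptyset=X_0\subset X_1\subset\dots\subset X_\ell=V$, depending only on $L$, with $\ell\le\min\{m,1+8\ln m\}$ and the following property. The walk from any node of $X_t\setminus X_{t-1}$ has probability at most $1/2$ of reaching a different node of $X_t\setminus X_{t-1}$ before it leaves $X_t$.

**Proof:** Given $X_{t-1}\ne V$, let $Z=V\setminus X_{t-1}$. For $w\in Z$ and $F\subseteq Z$, let $Q(w,F)$ be the probability that the walk from $w$ visits $Z\setminus\{w\}$ and first does so in $F$. Put each node of $Z$ in $F'$ independently with probability $1/4$, and let
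$$F=\{w\in F'\mid Q(w,F')\le1/2\}.$$
Given $w\in F'$, the mean of $Q(w,F')$ is at most $1/4$. By Markov's inequality, $w\in F$ with probability at least $1/8$. Choose an outcome with $|F|\ge|Z|/8$ and set $X_t=X_{t-1}\cup F$. The probability in the statement is $Q(w,F)\le1/2$, and $|V\setminus X_t|\le\frac78|Z|$. ∎

**Theorem 2.** Assume (1), and take the sets $X_t$ from Lemma 4. Let $r$ be a positive integer with $r\ge2\rho(X_t)$ for all $t$. Suppose all positive components of the vectors $y(X_t)$ lie in $[1/M,M]$, where $M\ge2$. Then $T_V^k0=y(V)$ for some $k=O(r\log^3N\log M)$.

**Proof:** Fix $t$, and write $X=X_{t-1}$, $X'=X_t$, $F=X'\setminus X$ and $\bar y=y(X')$. Let $y^k=T^k_{X'}y(X)$, so that $y(X)\le y^k\le\bar y$. With $p\ge1$ from Lemma 3, we first show that
$$\|\bar y-y^{k+p+3r}\|_\infty\le\tfrac34\Delta,\qquad\text{where }\Delta=\|\bar y-y^k\|_\infty. \tag{4}$$

For $w\in F$, let $\hat y$ be the final value obtained by iterating $T_{X\cup\{w\}}$ from $y^k$. Then $y^k\le\hat y\le\bar y$. The vector $u=\bar y-\hat y$ vanishes off $X'$ and has components in $[0,\Delta]$. Also $Lu\le0$ on $X\cup\{w\}$. This is clear where $u_i=0$, and elsewhere $\bar y_i>0$ gives $(Lu)_i=s_i(\hat y)\le0$. Stop the walk from $w$ when it leaves $X\cup\{w\}$. Lemma 4 then gives $u_w\le\Delta/2$.

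By Lemma 1(b), $y^{k+p}\ge T^p_{X\cup\{w\}}y^k$. Hence Lemma 3 gives
$$(\bar y-y^{k+p})_w\le\Delta/2+\Delta/8\qquad\text{for every } w\in F.$$
Now apply Lemma 2 with $H=X$, $h=k+p$, $q=3$ and $l$ large. After $3r$ further steps, the error at every node of $X$ is at most $5\Delta/8+\Delta/8$. This proves (4).

Repeating (4) $O(\log M)$ times makes the error less than $1/M$. Then $y^k$ has the same support as $\bar y$. The next iterate also has this support, and $s(y^{k+1})$ vanishes there, so $y^{k+1}=\bar y$.

Thus $O(r\log^2N\log M)$ applications of $T_{X_t}$ lead from $y(X_{t-1})$ to $y(X_t)$. By Lemma 1(b), the same number of applications of $T_V$ lead from any lower vector above $y(X_{t-1})$ to one above $y(X_t)$. There are $O(\log N)$ values of $t$, and every lower vector is at most $y(V)$. The theorem follows. ∎

The sets $X_t$ occur only in the analysis. The method itself is unchanged.

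## 4. Counting Slack Nodes

We now estimate $\rho(X)$ for normal data. The symmetry of $L$ limits the total slack that a walk can meet. A change of variables then shows that this slack is unlikely to be divided among many nodes.

**Theorem 3.** For every $\gamma>0$ there is a constant $C$ such that, under assumption (1), each of the following holds with probability at least $1-N^{-\gamma}$.

(a) If $s$ is normal with identity covariance and mean $\bar s$, where $B=\|\bar s\|_1\le N$, then $K\le C(\sqrt m+B)\log^6N$.

(b) If $s$ is normal with mean zero and covariance $L$, then $K\le C\log^6N$.

**Proof:** Put $\delta=N^{-\gamma-4}$ and $\beta=(2\ln(2/\delta))^{1/2}$. A standard normal variable exceeds $\beta$ in absolute value with probability at most $\delta$.

Fix one of the sets $X=X_t$, $t\ge1$; it does not depend on $s$. Restrict all vectors to $X$, and write $G=G^X$, $y=y(X)$, $U=U(X)$ and $\sigma=-s(y)\ge0$. Then $y=Gs+G\sigma$, so
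$$(G\sigma)_j=-(Gs)_j\qquad\text{for } j\in U. \tag{5}$$

In case (a) let $g_j=1$ and $D=\beta\sqrt m+B$. In case (b) let $g_j=G_{jj}^{1/2}$ and $D=\beta$, and put $\bar s=0$ and $B=0$. Except with probability $2m\delta$, all components of $s-\bar s$ and $G(s-\bar s)$ are within $\beta$ standard deviations of zero. Call this the good event. In case (a) we use $0\le G_{ij}\le G_{jj}$, and in case (b) the fact that $Gs$ has covariance $G$. In both cases, on the good event, (5) gives
$$(G\sigma)_j\le D\,G_{jj}/g_j\qquad\text{for } j\in U. \tag{6}$$

We first bound the slack met by the walk. Divide $U$ into at most $1+2\log_2N$ classes, within each of which $G_{jj}$ varies by a factor of at most two. If $i$ belongs to the class $U'$, then (6) gives
$$\sum_{j\in U'}\frac{G_{ij}}{G_{jj}}\,g_j\sigma_j\le\frac{2g_i}{G_{ii}}(G\sigma)_i\le2D .$$
The ratios $G_{ij}/G_{jj}$ are hitting probabilities. Conditioning on the first visit to $U'$ therefore extends the bound $2D$ to every $i\in X$. Summing over classes, we have on the good event
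$$\sum_{j\in U}\frac{G_{ij}}{G_{jj}}\,g_j\sigma_j\le R,\qquad R=2D(1+2\log_2N). \tag{7}$$

We next remove the factors $g_j\sigma_j$. Fix $i\in X$ and let $\pi_j=G_{ij}/G_{jj}$, except that $\pi_j=0$ if $|\bar s_j|>1$. There are at most $B$ such exceptions. The numbers $\pi_j$ lie in $[0,1]$ and are not random. Define
$$\Phi(s)=s-c,\qquad c_j=\pi_j\sigma_j .$$

Apart from a null set, $R^X$ is the disjoint union over $U\subseteq X$ of the open cones
$$\{L_{XX}y-\sigma\mid y_{X\setminus U}>0,\ y_U=0,\ \sigma_U>0,\ \sigma_{X\setminus U}=0\}.$$
On each cone, $(y_{X\setminus U},\sigma_U)$ are linear coordinates. The map $\Phi$ fixes $y$ and multiplies $\sigma_j$ by $1+\pi_j$. It therefore maps the cone onto itself with determinant $\prod_{j\in U}(1+\pi_j)$. If $f$ is the density of $s$, it follows that
$$E\Big[\frac{f(\Phi(s))}{f(s)}\prod_{j\in U}(1+\pi_j)\Big]=1 .$$
Since $1+\pi\ge2^\pi$ on $[0,1]$, Markov's inequality shows that, except with probability $\delta$,
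$$(\ln2)\sum_{j\in U}\pi_j\le\ln\frac1\delta+\ln\frac{f(s)}{f(s-c)}. \tag{8}$$

On the good event the last term is at most $2\beta R$. In case (a) it equals $-(s-\bar s)^Tc+\frac12\|c\|^2$. Whenever $c_j>0$ we have $c_j\le\sigma_j\le-s_j\le\beta+1$, so the term is at most $2\beta\sum_jc_j$. In case (b) it equals $-c^TGs+\frac12c^TGc$. By (5), (6) and $0\le c\le\sigma$, this is at most $\frac32c^TG\sigma\le\frac32\beta\sum_jc_jg_j$. In both cases (7) gives the claim.

Using (8) for every $i\in X$, we conclude that
$$\rho(X)\le B+\frac{\ln(1/\delta)+2\beta R}{\ln2}.$$
This is $O((\sqrt m+B)\log^2N)$ in case (a) and $O(\log^2N)$ in case (b).

It remains to bound the positive components of $y$. If $I$ is the support of $y$, then $y_I=G^Is_I$. On the good event, therefore,
$$\|y\|_\infty\le N\|s\|_1\le2\beta N^3 .$$
For the lower bound we use an isolation argument, as in [3]. Let $t_j=s_j(y(X\setminus\{j\}))$. If $t_j\le0$, then $y=y(X\setminus\{j\})$ and $y_j=0$. If $y_j>0$, then $y\ge y(X\setminus\{j\})$ gives $0=s_j(y)\ge t_j-L_{jj}y_j$. Hence $0<y_j<\delta/N^2$ implies $0<t_j<\delta/N$.

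Now $t_j$ is $s_j$ plus a function of the other components of $s$. Given these, it is normal with variance $1$ in case (a) and $1/G_{jj}\ge1/N$ in case (b). Thus $0<t_j<\delta/N$ has probability at most $\delta$.

The exceptional events for all the sets $X_t$ have total probability at most $4m\ell\delta\le N^{-\gamma}$. Outside them, Theorem 2 applies with $\log M=O(\log N)$ and with $r$ of the order just found for $\rho$. ∎

## 5. Random Supplies and Random Starting Points

We return to the transshipment problem. Our first result allows the supplies to be a random perturbation of given ones.

**Theorem 4.** For every $\gamma>0$ there is a constant $C$ with the following property. Let $A$ be an $m\times n$ incidence matrix, let $N=m+n$, and let $z^1=0$. Let the supplies $b_i$ be independent and normal, with means $\bar b_i$ and variance one. Then
$$P\big(S\ne\emptyset\ \text{ and }\ K>C(\sqrt m+\|\bar b\|_1)\log^6N\big)\le N^{-\gamma}.$$

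**Proof:** By Theorem 1 we may assume $\|\bar b\|_1\le m$.

If $S$ is nonempty, some constraint is never violated. Otherwise, at the first $k$ for which $I(k)$ contains every node, we would have $s^k\ge0$ and $s^k\ne0$, whereas $\sum_is_i^k=-\sum_ib_i\le0$. If constraint $v$ is never violated, deleting it does not change the run of the method.

Now fix any node $v$ and delete its row from $A$. The resulting matrix $L$ is the Laplacian of the graph with row and column $v$ removed. Its diagonal entries are degrees, and so are at most $n$. The diagonal entries of its inverse are effective resistances to $v$, and so are at most $m-1$. Thus (1) holds.

Let $\mathcal E_v$ be the event that the method needs more than the stated number of iterations on this reduced system. By Theorem 3(a), we may choose $C$ so that $P(\mathcal E_v)\le N^{-\gamma-1}$. The event in the theorem is contained in the union of the $m$ events $\mathcal E_v$. ∎

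**Corollary 4.1.** Let $A$ be an incidence matrix and $z^1=0$. Let the supplies be independent standard normal variables, conditioned either on $\sum_ib_i\ge0$ or on $\sum_ib_i=0$. Then $K=O(\sqrt m\,\log^6(m+n))$, both in expectation and with probability at least $1-(m+n)^{-\gamma}$ for any fixed $\gamma$.

**Proof:** The first conditioning at most doubles probabilities. Under the second, any $m-1$ of the supplies have a joint density at most $\sqrt m$ times the standard normal density, and $\mathcal E_v$ depends only on the supplies other than $b_v$. Both factors are absorbed by increasing $\gamma$. The bound on the expectation follows because $K\le m$. ∎

Next we fix $b$ and choose the starting point at random. For a matrix $A$ with linearly independent unit rows, let
$$\phi=(e^T(AA^T)^{-1}e)^{1/2},$$
where $e$ is a vector of ones. This is the condition number $\phi(A,e)$ of [15, Section 3].

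**Theorem 5.** For every $\gamma>0$ there is a constant $C$ with the following property. Let $z^1=\omega\xi$, where $\xi$ is standard normal in $R^n$ and $\omega>0$. Suppose that either

(a) $A$ is an incidence matrix, $S$ is nonempty, $\omega\ge\sqrt m\,\|b\|_1$, and $N=m+n$; or

(b) $A$ has linearly independent unit rows with pairwise nonpositive inner products, $\omega\ge\phi\|b\|_\infty$, and $N=2\phi$.

Then $K\le C\log^6N$ with probability at least $1-N^{-\gamma}$.

**Proof:** Dividing $b$ and $z^1$ by $\omega$, we may take $\omega=1$.

Suppose first that $L=AA^T$ satisfies (1) and that $b=A\bar x$ with $\|\bar x\|\le1$. Then $s=A(\xi-\bar x)$. When $\bar x=0$, Theorem 3(b) applies. In general, the Cauchy–Schwarz inequality gives
$$P(\xi-\bar x\in\mathcal E)\le\exp(\|\bar x\|^2/2)\,P(\xi\in\mathcal E)^{1/2}$$
for every measurable set $\mathcal E$. Hence the conclusion of Theorem 3(b) still holds, with a larger constant.

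In case (a), delete a row $v$ as in the proof of Theorem 4. The remaining equations $Ax=b$ have a solution supported on a spanning tree, with flow at most $\|b\|_1$ in absolute value on each edge. Its norm is at most one. Now take the union of the exceptional events over $v$.

In case (b), $L^{-1}$ is nonnegative. The shortest solution of $Ax=b$ therefore has squared norm $b^TL^{-1}b\le\phi^2\|b\|_\infty^2\le1$. Let $d=L^{-1}e$. Then $d_i\ge(L^{-1})_{ii}\ge1$ and $\sum_id_i=\phi^2$, so $m\le\phi^2$.

Multiply the $i$th inequality by $d_i$. The new matrix $L$ has row sums $d_i>0$ and diagonal entries $d_i^2\le\phi^4$, and the diagonal entries of its inverse are at most one. Thus (1) holds with $(2\phi)^4$ in place of $N$. ∎

When $b=0$, the number $K$ depends only on the direction of $z^1$. Theorem 5 then bounds the solid angle of the directions for which the method is slow.

## 6. Lower Bounds for a Path

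Finally we show that $\sqrt m$ cannot be replaced by a smaller power in Corollary 4.1, and that the bound in Theorem 5 cannot be replaced by a constant. On a path, $y(X)$ is the gap between a twice-summed sequence and a convex minorant. The exponent $1/2$ also occurs in Sinai's study [13] of the convex minorant of integrated Brownian motion, but our argument does not use his results.

**Theorem 6.** Let $A$ be the incidence matrix of the path $1\to2\to\dots\to m$.

(a) Let $z^1=0$, and let the supplies be independent standard normal variables conditioned on $S\ne\emptyset$. For each $\theta>0$ and all sufficiently large $m$, we have $P(K\le\theta^2\sqrt m)\le6\theta$.

(b) If $b=0$ and $z^1$ is standard normal, then $EK\ge\frac12\ln m-1$.

**Proof:** Let $X=\{j+1,\dots,m\}$, where $1\le j<m$. Although $L$ is singular, $L_{XX}$ is not. Hence $y(X)$ is defined and Lemma 1(c) remains valid for $X$. The multipliers $y^k$ of the method, indexed as in Example 1, are lower vectors.

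Let $v_1<v_2<\cdots$ be the slack nodes of $X$, with slacks $\sigma_1,\sigma_2,\dots$, and put $\sigma_t=0$ for $t>|U(X)|$. We first show that, whenever $S$ is nonempty,
$$\sum_{i\le j}s_i\le\sum_{i\le j}s_i(y(X))\le\sigma_1+\dots+\sigma_{K+1}. \tag{9}$$
The first inequality follows from the signs of $L$. If $|U(X)|\le K$, the second follows from $\sum_is_i(y(X))=-\sum_ib_i\le0$. So suppose $|U(X)|>K$.

We claim that $v_t\notin I(k)$ for $t>k$. This is clear for $k=0$. If it holds for $k-1$, then $y^k$ vanishes at $v_k$. The vector that agrees with $y^k$ beyond $v_k$ and is zero elsewhere is then a lower vector supported in $X$, so it is at most $y(X)$. It follows that
$$s_{v_t}(y^k)\le s_{v_t}(y(X))<0\qquad\text{for } t>k,$$
which proves the claim.

Let $v=v_{K+1}$ and $d=y^{K+1}-y(X)$. Then $d_v=0$, and $d\ge0$ by Lemma 1(c). Since $s(y^{K+1})\le0$,
$$\sum_{i\le v}s_i(y(X))\le\sum_{i\le v}(Ld)_i\le0;$$
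indeed, the middle sum is $d_v-d_{v+1}$ if $v<m$ and zero if $v=m$. This establishes (9).

For (a), first omit the conditioning. Let $j$ be the least index below $m$ with $s_1+\dots+s_j\ge\theta\sqrt m$. By Donsker's theorem and the reflection principle, the probability that there is no such index tends to $P(|\zeta|<\theta)<\theta$, where $\zeta$ is standard normal.

Given $j$, the components of $s_X$ are independent and standard normal. Condition also on $U(X)$ and on the components of $s$ in $X\setminus U(X)$, which determine $y(X)$. The slack at a node $v\in U(X)$ is then distributed as $\zeta-\mu$ given $\zeta>\mu$, where $\mu=-(Ly(X))_v\ge0$. Its mean is at most $(2/\pi)^{1/2}<1$. By (9) and Markov's inequality, for large $m$,
$$P(S\ne\emptyset,\ K\le k)\le\theta+\frac{k+1}{\theta\sqrt m}.$$
With $k=\lfloor\theta^2\sqrt m\rfloor$, the right side is eventually at most $3\theta$. Since $P(S\ne\emptyset)=1/2$, part (a) follows.

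For (b), take $j=1$. The components of $s(y(X))$ now sum to zero, so $s_1(y(X))$ is the sum of all the slacks. Thus (9) implies $|U(X)|\le K+1$.

The point $z^1-A^Ty(X)$ is the projection of $z^1$ onto the cone $\{x\mid x_1\ge\dots\ge x_{m-1}\ge0\}$, and $|U(X)|$ is the dimension of the smallest face containing it. The expectation of this dimension is the statistical dimension of the cone, which equals $\frac12\sum_{i=1}^{m-1}1/i$; see [2]. This is at least $\frac12\ln m$. ∎

**Example 2.** The term $\|\bar b\|_1$ in Theorem 4 is also needed. On the path, take $\bar b_1=-p$, where $p<m$ is a large integer, and $\bar b_2=\dots=\bar b_{p+1}=1$. Let the other means be zero. Then $S$ is nonempty with probability $1/2$. Use (9) with $j=1$. Each slack now has conditional mean less than two, and $s_1\ge p/2$ with probability tending to one. Hence
$$P(S\ne\emptyset,\ K\le k)\le 4(k+1)/p+o(1)\qquad\text{as } p\to\infty.$$
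With probability bounded away from zero, the problem is therefore feasible and needs order $\|\bar b\|_1=2p$ iterations.
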